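# Stability of Unboundedness in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unbounded bilevel problem can become bounded after an arbitrarily small change of its coefficients. We study how hard it is to rule this out. Call an optimistic linear bilevel problem *stably unbounded* if every problem with sufficiently close data is unbounded. We show that deciding this property is complete for the universal theory of the reals for every fixed number $q\ge 4$ of lower-level variables, although unboundedness itself is then decidable in polynomial time. When $q$ is part of the input, the problem is equivalent to deciding $\forall\exists$ sentences over the reals with bilinear inequalities, and is in particular $\Pi_2^p$-hard. Both reductions use linking constraints. Without them, we characterize stable unboundedness through the pessimistic formulation and show that it is NP-complete. The opposite question, whether no sufficiently close problem is unbounded, is coNP-complete with or without linking constraints. Finally, a stably unbounded problem can be doubly exponentially close to a bounded one, whereas a positive distance to the unbounded problems is at least inverse exponential in the input size.

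**Keywords:** Computational Complexity, Unboundedness, Bilevel Optimization, Stability, Theory of the Reals

## 1 Introduction

In a bilevel problem, a leader takes a decision while anticipating the optimal response of a follower. We consider the optimistic linear case

$$
\begin{aligned}
\min_{x,y}\quad & c^\top x+d^\top y\\
\text{s.t.}\quad & Ax+By\le a,\\
& y\in\mathcal S(x):=\arg\min_{\tilde y}\{f^\top\tilde y: Cx+D\tilde y\le b\},
\end{aligned}\tag{B}
$$

with $x\in\mathbb R^p$, $y\in\mathbb R^q$ and $p,q\ge1$. The problem has *linking constraints* if $B\ne0$. Its decision version is strongly NP-complete [1–3], and it is polynomially solvable for fixed $q$ [4].

Rodrigues, Carvalho, Anjos and Sugishita [5] proved that deciding whether (B) is unbounded is strongly NP-complete, even without linking constraints. They certify unboundedness by a feasible point and a direction. One of their algorithms finds such a certificate by enumerating the vertices of the lower-level dual, and for fixed $q$ there are only polynomially many of these.

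A certificate of this kind refers to the exact coefficients of the model. These are often measured or rounded, so we ask whether the answer holds for all nearby coefficients as well.

### 1.1 Motivation

For linear optimization, this question belongs to the classical theory of stability and ill-posedness [6, 7]. The problem $\min\{g^\top z:Mz\le b\}$ remains unbounded under all small perturbations exactly when some direction $\Delta$ satisfies $M\Delta<0$ and $g^\top\Delta<0$. One direction then serves all nearby problems, and it can be found in polynomial time. In bilevel optimization, the leader may need a different direction for different perturbations (Example 1).

Work following [5] has extended the classification for exact data. Sugishita and Carvalho showed that unboundedness of linear $k$-level problems is $\Sigma^p_{k-1}$-complete, with or without linking constraints [8]. They also classified feasibility and attainment, and analysed right-hand side perturbations of bilevel problems without linking constraints [9]. Beck et al. [10] study the effect of feasibility tolerances, and Boveroux et al. [11] study linear problems whose matrix depends on a scalar parameter. Poss et al. [12] prove hardness for the existential theory of the reals in robust optimization, where decision-dependent uncertainty gives rise to quadratic constraints. To our knowledge, the stability of bilevel unboundedness under perturbation of all the data has not been studied.

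The closest ideas come from computational topology and geometry. Franek and Krčál [13] ask whether every small continuous perturbation of a map on a simplicial complex has a zero. Our question leads to a variant in which only the images of the vertices move. We show that this variant expresses arbitrary systems of strict polynomial inequalities, in the tradition of the universality theorem of Mnëv [14, 15]. A related hardness result holds for linear embeddings of complexes [16].

### 1.2 Contributions

We determine the complexity of stable unboundedness and of stable boundedness. The main finding is that the former encodes nonlinear real algebra, even though (B) is linear and the perturbations are subject to no constraint other than being small. Four lower-level variables suffice for this.

The paper is organised as follows. In Section 2, we characterize stable boundedness, and stable unboundedness without linking constraints, and we prove them coNP-complete and NP-complete, respectively. In Section 3, we prove the two completeness results for stable unboundedness with linking constraints. In Section 4, we bound the size of the perturbations that change the answer and discuss examples. Section 5 summarises the results.

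## 2 Computational Complexity of Checking Stability

We define the decision problems in Section 2.1. We prove the two characterizations, which give inclusion in coNP and NP, in Sections 2.2 and 2.3. Hardness follows in Section 2.4.

### 2.1 Decision Problems

We identify (B) with its data $\delta=(A,B,C,D,a,b,c,d,f)$. A *perturbation* $\delta'$ is any real data of the same dimensions, and $\|\delta'-\delta\|$ is the largest change of an entry. Zero entries may change too. We call $\delta$ *unbounded* if its value is $-\infty$, and *bounded* otherwise, so infeasible problems count as bounded. It is *stably* unbounded, or *stably* bounded, if all data in some neighbourhood of $\delta$ have that property.

**Stably-Unbounded-BLP:**
INSTANCE: Rational data $\delta$.
QUESTION: Is $\delta$ stably unbounded?

**Stably-Bounded-BLP:**
INSTANCE: Rational data $\delta$.
QUESTION: Is $\delta$ stably bounded?

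Write $z=(x,y)$, $\Delta=(\Delta x,\Delta y)$, $g=(c,d)$, $G=(A\ B)$ and $M=(C\ D)$. For a set $I$ of lower-level constraints, $M_I$ and $D_I$ are the corresponding submatrices, and $\operatorname{cone}(D_I)$ is the cone generated by the rows of $D_I$. We first restate the certificate of [5] for real data.

**Lemma 1** *The problem $\delta$ is unbounded if and only if there are a set $I$ with $-f\in\operatorname{cone}(D_I)$ and vectors $z,\Delta$ with*

$$Gz\le a,\quad Mz\le b,\quad M_Iz=b_I,\qquad G\Delta\le0,\quad M\Delta\le0,\quad M_I\Delta=0,\quad g^\top\Delta\le-1.\tag{1}$$

*One can require $|I|\le q$.*

*Proof* A feasible lower-level solution is optimal exactly when $-f$ lies in the cone of its active rows. By Carathéodory's theorem, at most $q$ rows are needed. The feasible region of (B) is therefore the union, over such sets $I$, of the polyhedra described by the first three conditions of (1). The objective is unbounded on this finite union exactly when it is unbounded on one member. □

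We say that $I$ has a *strict direction* $\Delta$ if $M_I$ has full row rank and

$$M_I\Delta=0,\qquad M_i\Delta<0\ \ (i\notin I),\qquad G\Delta<0,\qquad g^\top\Delta<0.$$

**Lemma 2** *If $I$ has a strict direction for $\delta$, then every $\delta'$ sufficiently close to $\delta$ with $-f'\in\operatorname{cone}(D'_I)$ is unbounded.*

*Proof* Since $M_I$ has full row rank, the orthogonal projection $\Delta'$ of $\Delta$ onto $\ker M'_I$ depends continuously on $\delta'$ near $\delta$. Hence it is a strict direction for $\delta'$. Choose $z_0$ with $M_I'z_0=b_I'$. For large $t$, the pair $(z_0+t\Delta',t\Delta')$ satisfies (1). □

### 2.2 Stable Boundedness

The limits of unbounded problems are described by a homogeneous complementarity system, which does not involve the right-hand sides $a$ and $b$.

**Theorem 3** *The problem $\delta$ is a limit of unbounded problems if and only if there are $\Delta\neq0$ and a nonzero $(\lambda_0,\lambda)\ge0$ such that*

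$$G\Delta\le0,\quad M\Delta\le0,\quad g^\top\Delta\le0,\quad \lambda_0f+D^\top\lambda=0,\quad\lambda^\top M\Delta=0.\tag{2}$$

*Consequently, Stably-Bounded-BLP is in coNP, and it is in P for fixed $q$.*

*Proof of only if.* By Lemma 1, system (2) is solvable for every unbounded problem. Normalise $\Delta$ and $(\lambda_0,\lambda)$, and pass to a convergent subsequence.

*Proof of if.* Fix $\Delta$, and choose $(\lambda_0,\lambda)$ with minimal support. The vectors occurring in the relation $\lambda_0f+D^\top\lambda=0$ then have no other linear dependence, up to scaling. Indeed, subtracting a suitable multiple of another dependence would reduce the support. Let $I$ be the support of $\lambda$, so that $M_I\Delta=0$.

We claim that, possibly after shrinking $I$, there are $M_I'$ and $\Delta'$ arbitrarily close to $M_I$ and $\Delta$ such that

$$M'_I\text{ has full row rank},\qquad M'_I\Delta'=0,\qquad -f\in\operatorname{cone}(D'_I).$$

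If $\lambda_0>0$, then $D_I$ has full row rank and no change is needed.

Suppose that $\lambda_0=0$. Then $\operatorname{cone}(D_I)$ is the row space of $D_I$. If this space contains $f$, shrink $I$ to a set of independent rows whose cone contains $-f$.

Otherwise, fix $i\in I$, scale $\lambda$ so that $\lambda_i=1$, and set $D_i'=D_i-\varepsilon f^\top$ with $\varepsilon>0$. Now $D'^\top\lambda=-\varepsilon f$. The other rows of $D_I$ are independent and do not span $f$, so $D'_I$ has full row rank. It remains to restore $M'_I\Delta'=0$.

- If $\Delta x\ne0$, add $\varepsilon(f^\top\Delta y)\Delta x^\top/\|\Delta x\|_2^2$ to $C_i$ and keep $\Delta'=\Delta$.
- If $\Delta x=0$, first change $C_i$ arbitrarily little so that $C^\top\lambda\ne0$. This preserves $M_I\Delta=0$ and gives $M_I$ full row rank. Then take $\varepsilon$ small, and let $\Delta'$ be the projection of $\Delta$ onto $\ker M_I'$.

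This proves the claim. Since $\Delta'$ is arbitrarily close to $\Delta\ne0$, we can subtract an arbitrarily small multiple of $\Delta'^\top$ from $g^\top$, from the rows of $G$ and from the remaining rows of $M$, so that their products with $\Delta'$ become negative. The resulting problem is unbounded by Lemma 2.

Finally, a minimal support has $|I|\le q+1$. Thus (2) is solvable exactly when, for some $I$ of at most this size, both cones

$$\{\Delta:G\Delta\le0,\ M\Delta\le0,\ M_I\Delta=0,\ g^\top\Delta\le0\},\qquad\{(\lambda_0,\lambda_I)\ge0:\lambda_0f+D_I^\top\lambda_I=0\}\tag{3}$$

contain a nonzero vector. For given $I$, this is checked by linear programming. □

### 2.3 Stable Unboundedness without Linking Constraints

Let $B=0$. Perturbations of $B$ remain allowed. The *pessimistic formulation* minimises $c^\top x+\max_{y\in\mathcal S(x)}d^\top y$ over all $x$ with $Ax\le a$ and $\mathcal S(x)\ne\emptyset$. Its unboundedness is strictly stronger than that of (B) [5]. Together with two regularity conditions, it is equivalent to stable unboundedness of (B).

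**Theorem 4** *A problem $\delta$ with $B=0$ is stably unbounded if and only if*

1. *some $\Delta$ satisfies $G\Delta<0$ and $M\Delta<0$;*
2. *no $w\ne0$ satisfies $Dw\le0$ and $f^\top w\le0$; and*
3. *its pessimistic formulation is unbounded.*

*Consequently, Stably-Unbounded-BLP without linking constraints is in NP, and it is in P for fixed $q$.*

*Proof* Under condition 2, the lower-level optimal set is a nonempty polytope for every feasible right-hand side. We use the standard perturbation for lexicographic objectives [17]: for all small $\varepsilon>0$ and every right-hand side, the minimisers of $f-\varepsilon d$ are those minimisers of $f$ that maximise $d$.

To see that $\varepsilon$ can be chosen uniformly, fix finitely many generators of each possible tangent cone $\{w:D_Iw\le0\}$. It suffices that $\varepsilon|d^\top w|<|f^\top w|$ for each generator with $f^\top w\ne0$. For rational data the generators can be taken of polynomial size, so a suitable $\varepsilon$ is computable in polynomial time. Let $\delta_\varepsilon$ be $\delta$ with $f$ replaced by $f-\varepsilon d$. Under condition 2, condition 3 says that $\delta_\varepsilon$ is unbounded.

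*Proof of only if.* If condition 1 fails, Gordan's theorem gives a nontrivial nonnegative combination of the rows of $G$ and $M$ that vanishes. Subtract $\varepsilon g^\top$ from a row that occurs in it. The same combination of the constraints now bounds $g^\top z$ from below.

If condition 2 fails for some $w$, replace $f$ by $f-\varepsilon w$. The follower then never has an optimal solution. If condition 2 holds and condition 3 fails, then $\delta_\varepsilon$ is bounded for all small $\varepsilon$.

*Proof of if.* Consider the homogeneous lower-level problem

$$\min\{f^\top w:Dw\le-Cu\}.\tag{4}$$

On the convex cone of those $u$ for which it is feasible, let $\varphi_0(u)$ be its value, and let $\varphi_\varepsilon(u)$ be its value for the objective $f-\varepsilon d$. Both functions are continuous there, by duality. So is

$$\psi(u):=c^\top u+\max\{d^\top w:w\text{ optimal for (4)}\}=c^\top u+\frac{\varphi_0(u)-\varphi_\varepsilon(u)}{\varepsilon}.$$

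Lemma 1, applied to $\delta_\varepsilon$, gives $\Delta x$ with $A\Delta x\le0$ and $\psi(\Delta x)<0$. Add a small positive multiple of the $x$-part of the vector in condition 1. We obtain $u$ with $Au<0$ and $\psi(u)<0$ for which (4) is strictly feasible.

Assume, by contradiction, that bounded problems $\delta^k$ converge to $\delta$. Choose $t_k\ge k$ so large that the value of $\delta^k$ is at least $-t_k/k$. At $x=t_ku$, the lower level of $\delta^k$, in the variable $w=y/t_k$, is

$$\min\{(f^k)^\top w:D^kw\le b^k/t_k-C^ku\}.$$

These linear problems converge to (4), which is strictly feasible and has a nonempty bounded optimal set. By Robinson's stability theorem [6], they have optimal solutions $w^k$ for large $k$, and the distance from $w^k$ to the optimal set of (4) tends to zero.

Since $Au<0$ and $B^k\to0$, the point $t_k(u,w^k)$ is feasible for $\delta^k$ for large $k$. Its objective value, divided by $t_k$, has upper limit at most $\psi(u)<0$. This contradicts the choice of $t_k$.

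For the complexity statement, check conditions 1 and 2 by linear programming and apply Lemma 1 to $\delta_\varepsilon$. □

### 2.4 Strong Hardness

A homogeneous variant of the reduction in [5, Theorem 3] handles both problems.

**Theorem 5** *Stably-Bounded-BLP is strongly coNP-complete, with or without linking constraints. Stably-Unbounded-BLP without linking constraints is strongly NP-complete.*

*Proof* Take a 3-SAT instance on $n$ variables, with three distinct variables per clause. For a clause $\kappa$, let $s_\kappa(u)$ be the sum of $u_i$ over its positive literals and of $-u_i$ over its negative literals. Consider

$$
\begin{aligned}
\min_{t,u,w}\quad &(n-1)t-\textstyle\sum_iw_i\\
\text{s.t.}\quad&-t\le u_i\le t\ \ \forall i,\qquad s_\kappa(u)\ge-t\ \ \forall\kappa,\\
&w\in\arg\min_{\tilde w}\{\textstyle\sum_i\tilde w_i:\tilde w\ge u,\ \tilde w\ge-u\}.
\end{aligned}
$$

The unique lower-level response is $w_i=|u_i|$. If the formula is satisfiable, choosing $u_i=\pm t$ accordingly gives the value $-t$ for every $t\ge0$. Condition 1 of Theorem 4 holds with $(t,u,w)=(1,0,\mathbf 1)$, and condition 2 is immediate. Hence the problem is stably unbounded.

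Suppose that the formula is unsatisfiable, and take a feasible point. The assignment given by the signs of $u$ falsifies some clause. The three terms of that clause are nonpositive, so their absolute values sum to at most $t$. Hence $\sum_iw_i\le(n-2)t$, and the objective is at least $t$.

In (2) we must have $\lambda_0>0$, because $D^\top\lambda=0$ and $\lambda\ge0$ imply $\lambda=0$. Thus $\Delta$ would be a nonzero feasible point with nonpositive objective value, and no such point exists. By Theorem 3, the problem is stably bounded. □

## 3 Complexity Results with Linking Constraints

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals. The class $\forall\mathbb R$ consists of their complements, and contains coNP. Solvability of a system of strict polynomial inequalities is $\exists\mathbb R$-complete [14, 15, 18]. We also need the following problem.

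**Bilinear-$\forall\exists$:**
INSTANCE: A Boolean combination $\phi(\xi,\eta)$ of polynomial inequalities with integer coefficients, each affine in $\xi$ for fixed $\eta$ and affine in $\eta$ for fixed $\xi$.
QUESTION: Is the sentence $\forall\xi\in\mathbb R^n\ \exists\eta\in\mathbb R^m:\phi(\xi,\eta)$ true?

We write $\forall\exists_{\rm bil}\mathbb R$ for the class of problems with a polynomial-time many-one reduction to it. Quadratic terms in $\xi$ can be expressed through an existentially quantified copy of $\xi$. Boolean variables can be expressed through signs. The class therefore contains both $\forall\mathbb R$ and $\Pi_2^p$.

**Theorem 6** *For every fixed $q\ge4$, Stably-Unbounded-BLP with $q$ lower-level variables is $\forall\mathbb R$-complete.*

**Theorem 7** *Stably-Unbounded-BLP is $\forall\exists_{\rm bil}\mathbb R$-complete.*

We prove inclusion in Section 3.1, build the reduction in Sections 3.2 and 3.3, and conclude hardness in Section 3.4. The constructed instances have integer coefficients of polynomial magnitude.

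### 3.1 Inclusion

We replace "sufficiently small" by an explicit number obtained through repeated squaring. This is a familiar device in real complexity theory; see [19].

**Lemma 8** *For each fixed $k$ there is a polynomial $P$ with the following property. Let $S\subseteq\mathbb R$ be nonempty and defined by a prenex formula of length $\ell$, with at most $k$ quantifier blocks and integer polynomials of degree at most $k$. Then $S$ contains a number of absolute value at most $2^{2^{P(\ell)}}$.*

*Proof* Quantifier elimination [20, Theorem 14.16] describes $S$ by the signs of univariate integer polynomials whose degrees and coefficient lengths are $2^{\operatorname{poly}(\ell)}$. Apply Cauchy's bound to their roots. □

*Proof of inclusion in Theorems 6 and 7.* By Lemma 1, unboundedness of $\delta'$ states that there are $z,\Delta$ and $\lambda\ge0$ satisfying $D'^\top\lambda=-f'$, the inequalities of (1), and

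$$\lambda_i=0\ \vee\ (M_i'z=b_i'\wedge M_i'\Delta=0)\qquad\forall i.$$

This formula is bilinear in $\delta'$ and $(z,\Delta,\lambda)$. Apply Lemma 8 to the upward closed set

$$\{R\ge1:\text{every }\delta'\text{ with }R\|\delta'-\delta\|\le1\text{ is unbounded}\}.$$

We obtain an integer $\ell$, polynomial in the input size, such that

$$\delta\text{ is stably unbounded}\iff\text{every }\delta'\text{ with }\|\delta'-\delta\|\le2^{-2^\ell}\text{ is unbounded}.\tag{5}$$

The radius in (5) is defined by $2\varepsilon_0=1$ and $\varepsilon_{j+1}=\varepsilon_j^2$ for $j<\ell$. Quantifying universally over $\delta'$ and the $\varepsilon_j$ turns the right-hand side of (5) into an instance of Bilinear-$\forall\exists$.

For fixed $q$, Lemma 1 says that $\delta'$ is bounded exactly when polynomially many linear systems, one for each $I$ with $|I|\le q$, are all infeasible. By Farkas' lemma, this is an existential statement of polynomial length. Hence the negation of the right-hand side of (5) is an existential sentence. □

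### 3.2 From Bilevel Problems to Placements

Let $r=q-1\ge3$, and let $V$ be a finite set of *vertices* containing $0,\dots,r$. These $r+1$ vertices are *pinned*, and the others are *free*. A *placement* assigns a vector $v_i\in\mathbb R^r$ to each vertex, subject to

$$v_0=-\mathbf 1,\qquad v_j=e_j\quad(j=1,\dots,r).$$

A *complex* $\mathcal K$ is given by lists $\mathcal N_1,\dots,\mathcal N_H$ of subsets of $V$, each subset having one or two elements. A set $F\subseteq V$ is a *face* if, for some $h$, it contains no member of $\mathcal N_h$. To *add a face* $F$, together with its subsets, we add the list of all singletons outside $F$. The lists are written once the vertex set is complete.

A placement *avoids* $F$ if $0\notin\operatorname{conv}\{v_i:i\in F\}$. It is *avoiding* if it avoids every face. This condition is invariant under positive scaling of individual vectors and under invertible linear maps.

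For a placement $v$ and $\Gamma=4qH+2$, let $\delta(\mathcal K,v)$ be the bilevel problem

$$
\begin{aligned}
\max_{t,x,\mu,y}\quad&t\\
\text{s.t.}\quad&-t\le y_j\le t&&\forall j\in\{0,\dots,r\},\\
&-\Gamma t\le x_i,\mu_h\le\Gamma t&&\forall i\in V,\ \forall h,\\
&\textstyle\sum_h\mu_h\ge3qHt,\\
&\textstyle\sum_{i\in N}x_i\ge\mu_h&&\forall h,\ \forall N\in\mathcal N_h,\\
&y\in\arg\max_{\tilde y}\{\tilde y_0:(1,v_i)^\top\tilde y\le x_i\ \ \forall i\in V\}.
\end{aligned}
$$

The bounds on $y$ are its only linking constraints. The leader can obtain $t>0$ only if the active lower-level constraints form a face. The follower's solution is optimal only if the active set is not avoided.

**Lemma 9**

*(a) If $v$ is avoiding and its entries have absolute value less than $3/2$, then $\delta(\mathcal K,v)$ has optimal value $0$.*

*(b) For every placement $v$, there is a continuous map $\delta'\mapsto v(\delta')$ from a neighbourhood of $\delta(\mathcal K,v)$ to placements, with value $v$ at $\delta(\mathcal K,v)$, such that $v(\delta')$ is avoiding whenever $\delta'$ is bounded.*

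*Proof* (a) A feasible lower-level solution with active set $I$ is optimal exactly when $0\in\operatorname{conv}\{v_i:i\in I\}$. The pinned vertices therefore make the origin feasible.

Suppose that a feasible point has $t>0$. Then some $\mu_h\ge3qt$, while $x_i=(1,v_i)^\top y<\frac32qt$ for every $i\in I$. Hence $I$ contains no member of $\mathcal N_h$. It is a face that is not avoided, a contradiction.

(b) Let $F$ be a face that contains no member of $\mathcal N_h$. Set $t=1$, $y=0$, $x_i=0$ for $i\in F$, $x_i=\Gamma-1$ for $i\notin F$, $\mu_h=\Gamma-2$, and $\mu_{h'}=-1$ for $h'\ne h$. This is a strict direction for $F$; the rank condition holds because each lower-level row has its own variable $x_i$. By Lemma 2, every bounded $\delta'$ in a small neighbourhood satisfies $-f'\notin\operatorname{cone}(D_F')$ for all faces $F$.

Write $-f'=(\alpha,\beta)$ and $D_i'=(\alpha_i,\beta_i)$, where $\alpha$ and $\alpha_i$ are close to $1$. Put $u_i=\beta_i-\alpha_i\beta/\alpha$. If $\sum_{i\in F}\lambda_iu_i=0$ for convex weights $\lambda_i$, then $\sum_{i\in F}\lambda_iD_i'$ is a positive multiple of $-f'$. Hence, for bounded $\delta'$, the vectors $u_i$ avoid all faces.

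For the unperturbed data, $u=v$. Nearby, $u_1,\dots,u_r$ form a basis and $-u_0=\sum_j\kappa_ju_j$ with $\kappa_j$ close to $1$. Scale $u_j$ by $\kappa_j$ for $j=1,\dots,r$, and then apply to all vectors the linear map that sends $\kappa_ju_j$ to $e_j$. The result is $v(\delta')$. □

Let $\bar v$ be the placement that puts all free vertices at $0$.

**Corollary 10** *The problem $\delta(\mathcal K,\bar v)$ is stably unbounded if and only if $\mathcal K$ has no avoiding placement.*

*Proof* If there is no avoiding placement, apply Lemma 9(b). If there is one, scale its free vectors towards $0$ and apply Lemma 9(a). □

### 3.3 Encoding Polynomial Inequalities

We first show that faces can force the sign of a determinant. The construction chains the exchange step of the simplex method.

**Lemma 11** *Let $i_1,\dots,i_r$ be distinct vertices. In time polynomial in $r$, one can construct new free vertices and faces such that a placement of the old vertices extends to one avoiding the new faces if and only if $\det(v_{i_1},\dots,v_{i_r})>0$.*

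*Proof* Call a tuple $T=(u_0,\dots,u_r)$ of vectors in $\mathbb R^r$ *positive* if all its signed minors $(-1)^l\det(u_0,\dots,\widehat{u_l},\dots,u_r)$ are positive. These minors are the coefficients of a linear dependence among the $u_l$. Thus $T$ is positive as soon as one signed minor is positive and some dependence has only positive coefficients. In particular, the pinned vectors form a positive tuple.

Let $T$ be positive, and let $T'$ arise by replacing $u_j$ with an arbitrary vector $u'$. We claim that

$$T'\text{ is positive}\iff0\notin\operatorname{conv}(\{u'\}\cup\{u_m:m\ne l\})\ \text{ for all }l\ne j.\tag{6}$$

Scale the vectors so that $\sum_lu_l=0$, and write $u'=\sum_l\alpha_lu_l$. For each $l$, the vectors $u_m$ with $m\neq l$ form a basis. Their only dependence with $u'$, up to scaling, is

$$u'+\sum_{m\ne l}(\alpha_l-\alpha_m)u_m=0.$$

So the convex hull in (6) contains $0$ exactly when $\alpha_l=\max_m\alpha_m$. The right-hand side of (6) therefore says that $\alpha_j>\alpha_m$ for all $m\ne j$. This means that the dependence of $T'$ has only positive coefficients. Since $T$ and $T'$ have the same $j$th signed minor, (6) follows.

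Start from the tuple of vertices $(0,\dots,r)$. A *step* at position $j$ replaces the vertex in that position by another vertex, and adds the $r$ faces that appear in (6). Perform steps with new vertices at positions

$$0,1,\ 0,2,\ \dots,\ 0,r,$$

and repeat this round $2r^2$ times. Finish with $r$ steps that bring $i_1,\dots,i_r$ into positions $1,\dots,r$. By (6) and induction, the new faces are avoided exactly when all tuples in this sequence are positive. This forces $\det(v_{i_1},\dots,v_{i_r})>0$.

Conversely, suppose that this determinant is positive. By Gaussian elimination, $(v_{i_1},\dots,v_{i_r})$ arises from the identity matrix by fewer than $2r^2$ operations, each adding a multiple of one column to another or scaling a column by a positive number. No swaps are needed, since at most two column additions make a pivot equal to $1$, and the last pivot is then the determinant.

Each operation replaces a column $u_j$ by some $u'=\sum_{l\ge1}\gamma_lu_l$ with $\gamma_j>0$. We realise it by the two steps at positions $0,j$. First replace $u_0$ by $u_0'=-\sum_{l\ge1}\alpha_lu_l$, where $\alpha_j=\gamma_j$ and $\alpha_l>\max\{\gamma_l,0\}$ for $l\ne j$. The tuple remains positive. It also remains positive when $u_j$ is then replaced by $u'$, because

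$$u_0'+u'+\sum_{l\ge1,\ l\ne j}(\alpha_l-\gamma_l)u_l=0.$$

We carry out at most one operation per round. In all other steps, including the last $r$, the entering vertex has the same vector as the leaving one. □

A *point* is a free vertex $i$ with a prescribed sign. A placement *represents* $\pi_i\in\mathbb R^{r-1}$ at this point if $v_i$ is a positive multiple of $\pm(\pi_i,1)$, with the prescribed sign. The next lemma is a version with inequalities of the von Staudt constructions used in [14, 15].

**Lemma 12** *Consider a set of points and a system of strict polynomial inequalities in their coordinates and in further variables. Let the polynomials be given by circuits using $1,+,-,\times$. In polynomial time, one can construct new free vertices and faces such that a placement of the points extends to one avoiding the new faces if and only if it represents vectors $\pi_i$ that extend to a solution of the system with all variables positive.*

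*Proof* Take any minor whose columns belong to free vertices or to vertex $0$. Padding it with pinned unit vectors, and swapping two columns if necessary, we can prescribe its strict sign by Lemma 11. We first prescribe the sign of the last coordinate of every point, including the auxiliary points introduced below. We can then prescribe the sign of any minor of the matrix with columns $(\pi_i,1)$ and $\mathbf 1$.

A *number* is a coordinate of some $\pi_i$, or one of the constants $0$ and $1$. We represent each further variable by a coordinate of a new point.

*Comparisons.* Minors of order one compare a coordinate with $0$. Minors of order two compare a coordinate with $1$, two coordinates of one point, or the same coordinate of two points. To impose $\pi_j<\pi'_k$ for different points $\pi,\pi'$ and $j\ne k$, take a new point $\rho$ and impose $\pi_j<\rho_j<\rho_k<\pi'_k$. Thus we can impose strict inequalities between numbers, and in particular the positivity of all variables.

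*Products and sums.* Since $r\ge3$, the following are minors in the points $\rho,\sigma,\tau$:

$$\Phi_\times=\rho_1\sigma_2-\rho_2\sigma_1,\qquad\Phi_+=(\rho_1-\sigma_1)(\tau_2-\sigma_2)-(\sigma_1-\tau_1)(\sigma_2-\rho_2).$$

For $\Phi_\times$, let $\Omega$ be the region where its four arguments are positive. For $\Phi_+$, let $\Omega$ be the region $\tau_1<\sigma_1<\rho_1$, $\rho_2<\sigma_2<\tau_2$. In both cases $\Omega$ is open, convex and defined by comparisons, and every partial derivative of $\Phi$ has constant nonzero sign on it.

Let $\theta\in\Omega$ be any tuple of numbers. Take new points, and require that their tuple of arguments $\theta'$ lie in $\Omega$, that each entry of $\theta'$ differ from the corresponding entry of $\theta$ in the direction in which $\Phi$ decreases, and that $\Phi(\theta')>0$. By monotonicity and continuity, such points exist exactly when $\Phi(\theta)>0$. We can impose $\Phi(\theta)<0$ symmetrically. Now

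$$
\begin{aligned}
\Phi_\times&=\alpha\beta-\gamma&&\text{at }\rho=(\alpha,\gamma),\ \sigma=(1,\beta),\\
\Phi_+&=\gamma(\gamma-\alpha-\beta)&&\text{at }\rho=(\gamma,0),\ \sigma=(\alpha,\beta),\ \tau=(0,\gamma).
\end{aligned}
$$

For positive numbers $\alpha,\beta,\gamma$, we can therefore impose either strict inequality between $\gamma$ and $\alpha\beta$. After requiring $\gamma>\alpha$ and $\gamma>\beta$, we can also impose either strict inequality between $\gamma$ and $\alpha+\beta$.

*Circuits.* Write each circuit input $\alpha$ as $(\alpha+1)-1$, and carry such differences through the gates. With linear overhead, each inequality becomes $P<Q$, where $P$ and $Q$ are computed by separate circuits using only $1,+,\times$.

Give each gate a new positive number. In $P$, require this number to exceed the result of the gate applied to the numbers of its inputs. In $Q$, require it to be smaller than that result. Finally, require the output number of $P$ to be smaller than that of $Q$.

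These conditions imply $P<Q$ by monotonicity. Conversely, if $P<Q$, they are satisfied by choosing each number sufficiently close to the result of its gate. This choice also meets the requirements $\gamma>\alpha$ and $\gamma>\beta$ at the sum gates. □

### 3.4 Hardness

*Proof of hardness in Theorem 6.* Take a system of strict polynomial inequalities, and write each variable as a difference of two positive variables. Lemma 12, with $r=q-1$, gives a complex $\mathcal K$ that has an avoiding placement exactly when the system is solvable. By Corollary 10, $\delta(\mathcal K,\bar v)$ is stably unbounded exactly when the system is unsolvable. □

For Theorem 7, the perturbation chooses the universal variables, and the leader answers with one of exponentially many faces.

*Proof of hardness in Theorem 7.* Let $\forall\xi\,\exists\eta:\phi$ be an instance of Bilinear-$\forall\exists$.

*Step 1: complementarity form.* Remove negations, so that the atoms are $P\ge0$ or $P>0$. Homogenise in $\eta$ with a new variable $\eta_0\ge1$. By scaling $(\eta_0,\eta)$, we may then replace each strict atom by $P\ge1$.

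Give each subformula $\chi$ a variable $\theta_\chi\ge0$, and impose the following conditions.

- For an atom $\chi$, impose the atom with $\theta_\chi$ added to its left-hand side.
- For $\chi=\chi_1\wedge\chi_2$, impose $\theta_\chi\ge\theta_{\chi_1}+\theta_{\chi_2}$.
- For $\chi=\chi_1\vee\chi_2$, impose $\theta_\chi\ge\theta_{\chi_l}-\nu_l$ for $l=1,2$, with new variables $\nu_1,\nu_2\ge0$ and $\nu_1\nu_2=0$.

By induction, $\theta_\phi=0$ is attainable exactly when $\phi$ holds. Impose $\theta_\phi=0$, add slacks, and split the variables of unrestricted sign. We obtain a system

$$W(\xi)\lambda=\omega,\qquad\lambda\ge0,$$

with $s\ge2$ rows, columns $W_j(\xi)$ for $j\in J$ that are affine in $\xi$, a constant vector $\omega$, and a list of complementary pairs in $J$. Call $\lambda\ge0$ *admissible* if its support contains no complementary pair. The sentence is true exactly when this system has an admissible solution for every $\xi$.

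*Step 2: a gap.* We use the idea of replacing exact conditions by doubly exponential bounds, as in [19]. We compute integers $\ell_1,\ell_2$ of polynomial magnitude such that $R=2^{2^{\ell_1}}$ and $L=2^{2^{\ell_2}}$ have the following properties.

(N) If the sentence is false, some $\xi\in(-R,R)^n$ satisfies $\|W(\xi)\lambda-\omega\|_1>4/R$ for all admissible $\lambda$.

(Y) If the sentence is true, every $\xi\in[-R,R]^n$ has an admissible $\lambda$ with $\|\lambda\|_1\le L$ and $\|W(\xi)\lambda-\omega\|_1<1/R$.

For fixed $\xi$, the vectors $W(\xi)\lambda$ with $\lambda$ admissible form a finite union of closed cones. Hence, for a false sentence, the set of $R\ge1$ satisfying the conclusion of (N) is nonempty and upward closed. Lemma 8 gives $\ell_1$.

Fix this $R$. For a true sentence, an exact solution at one $\xi$ has residual less than $1/R$ on a neighbourhood of $\xi$. By compactness, the set of $L$ satisfying the conclusion of (Y) is nonempty, and it is upward closed. Lemma 8 gives $\ell_2$.

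Both applications use formulas of polynomial length, bounded degree and at most three quantifier blocks, because auxiliary variables express the norms and, through repeated squaring, the constant $R$. The integers $\ell_1,\ell_2$ depend only on the lengths of these formulas.

*Step 3: the complex.* Let $r=s+1$. Take points of positive sign indexed by $j\in J$ and by symbols $k^+,k^-$ for $k=1,\dots,s$. Take one point $o$ of negative sign. Their *targets* in $\mathbb R^s$ are

$$\bar\pi_j=2L\,W_j(\xi),\qquad\bar\pi_{k^\pm}=\pm\frac4R\,e_k,\qquad\bar\pi_o=\omega.$$

Apply Lemma 12 to the system

$$\|\xi\|_\infty<R,\qquad\|\pi_i-\zeta-\bar\pi_i\|_\infty<\frac1{2sR}\quad\text{for each of these points }i.\tag{7}$$

Here $\xi$ is a difference of two positive vectors, and $\zeta\in\mathbb R^s$ is a variable translation. After clearing denominators, (7) is given by circuits of polynomial size. Add one further list, whose faces are the sets of these points that contain no complementary pair. This defines $\mathcal K$.

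A face from the last list fails to be avoided exactly when it contains $o$ and $\pi_o$ lies in the convex hull of its other points $\pi_i$.

Suppose that the sentence is false. Take $\xi$ from (N), and set $\pi_i=\zeta+\bar\pi_i$ with $\zeta$ large enough to make all coordinates positive. For a face from the last list, every convex combination of its targets other than $\bar\pi_o$ lies within $\ell_1$-distance $4/R$ of some $W(\xi)\lambda$ with $\lambda$ admissible. It therefore differs from $\omega$. All these faces are avoided, and Lemma 12 extends the points to an avoiding placement.

Suppose that the sentence is true and, by contradiction, that an avoiding placement exists. It yields $\xi$ and $\zeta$ satisfying (7). Take $\lambda$ from (Y), and let $F$ consist of its support and all points $k^\pm$.

The convex hull of the targets of $F$ contains the $\ell_1$-ball of radius $4/R$ about $0$. Since $\|\lambda\|_1\le L$, it also contains $2W(\xi)\lambda$. Taking midpoints, it contains the ball of radius $2/R$ about $W(\xi)\lambda$, and hence the ball of radius $1/R$ about $\omega$. For every $h\in\mathbb R^s$ with $\|h\|_\infty=1$, it follows from (7) that

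$$\max_{i\in F}h^\top\pi_i>h^\top(\zeta+\omega)+\frac1{2R}>h^\top\pi_o.$$

By separation, $\pi_o\in\operatorname{conv}\{\pi_i:i\in F\}$. The face $F\cup\{o\}$ is not avoided, a contradiction.

By Corollary 10, the sentence is true exactly when $\delta(\mathcal K,\bar v)$ is stably unbounded. □

**Remark 1** The bounded problems in Corollary 10 differ from $\delta(\mathcal K,\bar v)$ only in $D$. Both hardness results therefore persist if only $D$ may be perturbed. They also persist if only nonzero coefficients may be perturbed, because substituting $y_0+2\sum_{j\ge1}y_j$ for $y_0$ makes every entry of $D$ nonzero.

## 4 Precision and Examples

### 4.1 Distance to a Change of Status

A stable answer tolerates some rounding of the data. Polynomially many digits are enough for stable boundedness, while stable unboundedness can require exponentially many.

**Theorem 13** *Let $\delta$ be rational, with encoding length $\ell$.*

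*(a) If $\delta$ is stably bounded, its distance to the unbounded problems is at least $2^{-\operatorname{poly}(\ell)}$.*

*(b) If $\delta$ is stably unbounded, its distance to the bounded problems is at least $2^{-2^{\operatorname{poly}(\ell)}}$.*

*(c) For each $n\ge2$, there is a stably unbounded problem with $q=4$ and encoding length $\operatorname{poly}(n)$ that lies within distance $2^{1-2^n}$ of a problem with a finite optimal value.*

*Proof* (a) For each $I$ with $|I|\le q+1$, one of the cones (3) is trivial. Minimise the largest violation of its constraints over $\|\Delta\|_\infty=1$, or over nonnegative $(\lambda_0,\lambda_I)$ with sum $1$, respectively. This minimum is positive, and it is the value of a linear problem of polynomial size. Hence it is at least $2^{-\operatorname{poly}(\ell)}$. A perturbation of size $\varepsilon$ changes it by at most $(p+q)\varepsilon$, so Theorem 3 gives the claim.

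(b) This is (5).

(c) Let $r=3$ and $R=2^{2^n}$. Apply Lemma 12 to a single point $i$ of positive sign, with coordinates $(\pi_1,\pi_2)$, and to the inequality $R(\pi_1-1)>1$. Call the resulting complex $\mathcal K$. Let $v$ place $i$ at $(1,1,1)$ and all other free vertices at $0$. No placement sufficiently close to $v$ is avoiding. By Lemma 9(b), $\delta(\mathcal K,v)$ is stably unbounded.

On the other hand, $v_i'=(1+2/R,1,1)$ extends to an avoiding placement $v'$. Scale its other free vectors so that their entries have absolute value at most $2/R$. By Lemma 9(a), $\delta(\mathcal K,v')$ has optimal value $0$. □

### 4.2 Illustrative Examples

**Example 1** (No Common Direction) Consider

$$
\begin{aligned}
\max_{t,x,y}\quad&t\\
\text{s.t.}\quad&-t\le y_0,y_1\le t,\qquad x_1+x_2\ge5t,\\
&y\in\arg\max_{\tilde y}\{\tilde y_0:\ \tilde y_0+\tilde y_1\le x_1,\ \ \tilde y_0-\tilde y_1\le x_2,\ \ \tilde y_0\le x_3\}.
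\end{aligned}
$$

With $t=1$ and $y=0$, the choices $x=(0,6,0)$ and $x=(6,0,0)$ are strict directions for $\{1,3\}$ and $\{2,3\}$. After any small perturbation, both $-f'$ and $D_3'$ lie in the planar cone generated by $D_1'$ and $D_2'$. Hence $-f'$ lies in $\operatorname{cone}(D'_{\{1,3\}})$ or in $\operatorname{cone}(D'_{\{2,3\}})$. By Lemma 2, the problem is stably unbounded.

Now change the third lower-level constraint to $\tilde y_0+\varepsilon\tilde y_1\le x_3$. For $\varepsilon>0$, lower-level optimality forces the second constraint to be active, so $x_2\le2t$. For $\varepsilon<0$, it forces $x_1\le2t$. Since $x_1+x_2\ge5t$, no upper-level decision with $t>0$ is feasible in both cases. Every nearby problem is unbounded, but the leader's direction must depend on the perturbation.

**Example 2** (The Examples of [5]) The characterizations of Section 2 classify all four examples in [5]. Their Example 1 is unbounded but not stably so, because it violates condition 3 of Theorem 4. The same holds for their Example 3, which violates condition 2 with $w=(1,1)$. Their Example 2, the "book spine", satisfies all three conditions, the first with $\Delta=(1,1,3)$, and is stably unbounded. In their Example 4, system (2) forces $\Delta y\ge\Delta x\ge0$ and $\Delta y=0$. That problem is therefore stably bounded, although its high-point relaxation is unbounded.

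## 5 Conclusion

We studied whether the boundedness status of an optimistic linear bilevel problem survives small changes of its data. Table 1 collects the results. Linking constraints do not affect the complexity of unboundedness or of stable boundedness. For stable unboundedness with a fixed number $q\ge4$ of lower-level variables, they turn a polynomially solvable problem into a $\forall\mathbb R$-complete one.

**Table 1** Complexity for optimistic linear bilevel problems with $q$ lower-level variables. The first row is known [4, 5].

| Property | Fixed $q$ | $q$ part of the input |
|---|---|---|
| Unbounded | P | NP-complete |
| Stably bounded | P | coNP-complete |
| Stably unbounded, no linking constraints | P | NP-complete |
| Stably unbounded | $\forall\mathbb R$-complete for $q\ge4$ | $\forall\exists_{\rm bil}\mathbb R$-complete |

For $q\le3$ with linking constraints, we have only shown that stable unboundedness is in $\forall\mathbb R$. Our encoding of addition needs minors of order three, so these cases require another argument. It would also be interesting to determine how the complexity of stability grows with the number of levels.
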